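# How many bang-bang values does a Linear Complementarity System need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimal time problem for a Linear Complementarity System (LCS) whose $m$ complementarity conditions do not involve the state and whose input lies in a polytope. Vieira, Brogliato and Prieur proposed a set of bang-bang values whose size, for a fixed input polytope, is polynomial in $m$. We show that this set can be insufficient when the matrix $D$ of the LCS is not diagonal, and we determine how large the correct set can be. Over the relative interior of a face of fixed dimension $k\ge r$, the worst-case number of values is asymptotic to $\binom mj2^{m-2j}$, with $j=\lfloor (k-r)/2\rfloor$. Here $r=0$ for nondegenerate matrices, $r=1$ for **P**-matrices and $r=2$ for **M**-matrices. In particular, with an **M**-matrix and inputs in a cube, two inputs need $O(m)$ values, while three can need about $2^m$. For suitable dynamics, one uniquely optimal control takes all these values.

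*Keywords:* Minimum-time control, Bang-bang property, Parametric complementarity problems, Lower bounds.

## 1. INTRODUCTION

The object of this paper is the problem

$$T^*=\min\ T(x,u,v)\tag{1}$$

$$\text{s.t.}\quad\begin{cases}\dot x(t)=Ax(t)+Bv(t)+Fu(t),\\ 0\le v(t)\perp w(t):=Dv(t)+Eu(t)\ge0,\\ u(t)\in\mathcal U,\qquad\text{a.e. on }[0,T],\\ (x(0),x(T))=(x_0,x_f),\end{cases}\tag{2}$$

with $x(t)\in\mathbb R^n$, $v(t)\in\mathbb R^m$ and $\mathcal U\subset\mathbb R^{m_u}$. Such models describe, for instance, circuits with ideal diodes (Acary et al. (2011)).

For a linear system with inputs in a polytope, the vertices of the polytope are enough to reach every reachable point. Vieira et al. (2019, Proposition 10) state a counterpart for (2) when $D$ is a **P**-matrix. They cut $\mathcal U$ by the hyperplanes $(Eu)_i=0$ and keep the vertices of the pieces. This puts at most $\binom mk$ values in the relative interior of a $k$-dimensional face. They also ask for a bang-bang property for more matrices, and give an example with $D=-1$.

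We show how far this programme can go. A finite set of values exists whenever the admissible pairs $(u,v)$ form a compact set. For nondiagonal $D$, however, it need not be the proposed set, and no correction can keep its size polynomial. The table gives the worst-case number of values over the relative interior of a $k$-dimensional face, for fixed $k$ and $m\to\infty$, up to a factor $1+O(1/m)$.

| Matrix $D$ | Dimension | Number of values |
|---|---|---|
| nondegenerate | $k\ge0$ | $\binom mj2^{m-2j}$, $\ j=\lfloor k/2\rfloor$ |
| **P**-matrix | $k\ge1$ | $\binom mj2^{m-2j}$, $\ j=\lfloor (k-1)/2\rfloor$ |
| **M**-matrix | $k\ge2$ | $\binom mj2^{m-2j}$, $\ j=\lfloor (k-2)/2\rfloor$ |

For an **M**-matrix and $k=1$, there are at most $2m$ values. The last two rows are attained by symmetric matrices arbitrarily close to the identity. In the last row, $D$ can therefore be the conductance matrix of a grounded resistor network.

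Exponential behaviour along a line is classical. Murty (1978) found a line crossing all $2^m$ complementary cones of a triangular **P**-matrix, and Fathi (1979) gave exponential examples with symmetric positive definite matrices. For several parameters, the closest work lies in polytope theory. Babson et al. (1997) built neighborly cubical spheres by mirroring cyclic polytopes. Joswig and Ziegler (2000) built neighborly cubical polytopes, whose facet numbers have the leading term in the second row of the table. Our constructions for the first two rows adapt these ideas. Our upper bound follows the idea of charging a vertex to a face on which it is extreme (McMullen (1970), Seidel (1995)).

What is new, to our knowledge, is the following.

- One explicit upper bound covers the three matrix classes, with no genericity assumption, and has the right leading constant in each.
- **M**-matrices obey a law of their own, for which we prove both the upper and the lower bound. A comparable jump between one and two parameters is known for a different problem, monotone minimum cuts (Allman et al. (2022)).
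- All the values counted are needed by a single time-optimal control, for suitable dynamics.

Section 2 identifies the bang-bang values and Section 3 counts them. Section 4 constructs the optimal controls, including one with at least $2^m$ switchings for a double integrator. Standard facts are collected in two appendices.

## 2. THE BANG-BANG VALUES

We write $\overline m=\{1,\dots,m\}$ and $\mathbf 1=(1,\dots,1)^\intercal$. The norm of a matrix is its largest absolute row sum. Let

$$Q=\{(u,v)\in\mathcal U\times\mathbb R^m: v\ge0,\ Dv+Eu\ge0\},$$
$$\Omega=\{(u,v)\in Q: v\perp Dv+Eu\}.$$

For a set $S$ of pairs $(u,v)$, denote by $\mathrm{Acc}_S(x_0,t)$ the set of states reached at time $t$ by $\dot x=Ax+Bv+Fu$, starting from $x_0$, with controls in $S$.

**Assumption 1.** $\mathcal U$ is a convex polytope and $\Omega$ is compact.

Compactness is automatic if $D$ is nondegenerate, that is, if no principal minor vanishes. Indeed, if $\alpha$ is the support of $v$, then $v_\alpha=-D_{\alpha\alpha}^{-1}(Eu)_\alpha$.

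We call *bang-bang values* the elements of $\mathcal V=\mathrm{Ext}(\mathrm{conv}\,\Omega)$.

**Proposition 2.** Under Assumption 1, $\mathcal V$ is the finite set of vertices of $Q$ that belong to $\Omega$, and $\mathrm{Acc}_\Omega(x_0,t)=\mathrm{Acc}_{\mathcal V}(x_0,t)$ for all $x_0$ and $t\ge0$.

**Proof.** The set $\Omega$ is the union over $\alpha\subseteq\overline m$ of the faces $Q\cap\{w_\alpha=0,\ v_{\overline m\setminus\alpha}=0\}$. These faces are bounded, so each is the convex hull of the vertices of $Q$ that it contains. Conversely, a vertex of $Q$ lying in $\Omega$ is extreme in $\mathrm{conv}\,\Omega\subseteq Q$. This proves the first claim and gives $\mathrm{conv}\,\mathcal V=\mathrm{conv}\,\Omega$. The second claim follows from (B1) in Appendix B. ∎

If $D$ is diagonal and positive, the faces in this proof lie over the sets where $Eu$ belongs to a given orthant, and one recovers the description of Vieira et al. (2019). Their proof uses orthants for every **P**-matrix, whereas the pieces of the solution map are the complementary cones of $D$. The difference matters.

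**Example 3.** Let

$$D=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad E=I,\quad\mathcal U=[-1,1]^2,$$
$$\dot x=-3v_2-u_2=v_1-v_2-w_2 .$$

The set proposed in (Vieira et al., 2019, Proposition 10) uses only inputs $u\in\{-1,0,1\}^2$. If $u_1\ge0$, then $v_1=0$ and $\dot x\le0$. For $u=(-1,-1)$ one has $v=(\frac13,\frac13)$ and $\dot x=0$. For $u=(-1,0)$ and $u=(-1,1)$ one has $v=(\frac12,0)$ and $\dot x\le0$. So these inputs never steer $x_0=0$ to $x_f=1$.

However, $u=(-1,-\frac12)$ gives $v=(\frac12,0)$ and $\dot x=\frac12$, and the target is reached at time 2. That proposition therefore fails for this **P**-matrix.

## 3. COUNTING THE VALUES

### 3.1 Reduction to a parametric problem

**Definition 4.** Let $\mathcal C_0\supset\mathcal C_1\supset\mathcal C_2$ be the classes of nondegenerate matrices, **P**-matrices and **M**-matrices (see Appendix A). A value $(u,v)\in\mathcal V$ *lies over* a face $\Phi$ of $\mathcal U$ if $u$ is in the relative interior of $\Phi$. We denote by $N_r(m,k)$ the largest possible number of values over a $k$-dimensional face, where $D\in\mathcal C_r$ has order $m$, and $m_u$, $E$ and the polytope $\mathcal U$ are arbitrary.

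In affine coordinates $y\in\mathbb R^k$ on the affine hull of $\Phi$, the complementarity condition becomes

$$0\le v\perp w=Dv+q+Gy\ge0.\tag{3}$$

We call (3) a *family with $k$ parameters*. We set $s=w-v$, so that $|s_i|=v_i+w_i$ for every solution.

**Definition 5.** The *active system* of a solution of (3) is the linear system in $(y,v,w)$ formed by $w=Dv+q+Gy$ and by those equations $v_i=0$, $w_i=0$ that the solution satisfies. The solution is a *node* if its active system has no other solution. A node is *simple* if $s$ has exactly $k$ zero entries.

By Proposition 2, the values over $\Phi$ are exactly the nodes whose parameter lies in the relative interior of $\Phi$. Conversely, given a family, rescale $y$ so that all nodes lie in $(-1,1)^k$, and take

$$u=(u_0,y),\quad E=(q\ \ G),\quad\mathcal U=[-1,1]^{k+1},\quad\Phi=\mathcal U\cap\{u_0=1\}.\tag{4}$$

Thus $N_r(m,k)$ is the largest number of nodes of a family with $D\in\mathcal C_r$. Three observations will be used.

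- A node is determined by the sign vector of $s$. In particular, there are finitely many nodes.
- The active system of a simple node is square and nonsingular. Hence the node persists, with the same sign vector, under small changes of $(D,q,G)$.
- Nodes and their sign vectors are preserved when a pair $(v_i,w_i)$ or a parameter is multiplied by a positive constant, and under substitutions $y=y'+Kv$.

### 3.2 Upper bounds

**Proposition 6.** Let $r\in\{0,1,2\}$, $k\ge r$ and $j=\lfloor(k-r)/2\rfloor$. Then

$$N_r(m,k)\le\sum_{i=0}^{j}\binom mi2^{m-2i}.$$

**Proof.** Fix a family with $D\in\mathcal C_r$. Choose $c\in\mathbb R^k$ such that nodes with different $y$ have different values of $c^\intercal y$.

*A local identity.* Let $(\bar y,\bar v,\bar w)$ be a node. Put $\alpha=\{i:\bar v_i>0\}$, $\beta=\{i:\bar v_i=\bar w_i=0\}$, and

$$S=D_{\beta\beta}-D_{\beta\alpha}D_{\alpha\alpha}^{-1}D_{\alpha\beta},\qquad H=G_{\beta\bullet}-D_{\beta\alpha}D_{\alpha\alpha}^{-1}G_{\alpha\bullet}.$$

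If $w=Dv+q+Gy$, $w_\alpha=0$, and $v$ vanishes outside $\alpha\cup\beta$, then eliminating $v_\alpha$ gives

$$w_\beta=Sv_\beta+H(y-\bar y).$$

The matrix $H$ is injective, since a nonzero vector in its kernel would give a second solution of the active system. Choose $J\subseteq\beta$ with $|J|=k$ and $H_{J\bullet}$ invertible. Define $\lambda,\mu\in\mathbb R^J$ by $H_{J\bullet}^\intercal\lambda=c$ and $\mu=-S_{JJ}^\intercal\lambda$. Then

$$c^\intercal(y-\bar y)=\sum_{i\in J}(\lambda_iw_i+\mu_iv_i)\tag{5}$$

for every solution of (3) with $w_\alpha=0$ and $v$ vanishing outside $\alpha\cup J$. Let

$$J_+=\{i\in J:\lambda_i>0,\ \mu_i>0\},\qquad J_-=\{i\in J:\lambda_i<0,\ \mu_i<0\},$$

and put $a=|J_+|$, $b=|J_-|$.

*The role of the matrix class.* We claim that $\min(a,b)\le j$. We may assume $a,b\ge1$, so that $\lambda$ has entries of both signs. It suffices to find $r$ indices with $\lambda_i\mu_i<0$, since then $a+b\le k-r$. By (A2), $S_{JJ}^\intercal\in\mathcal C_r$.

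For $r=0$ there is nothing to prove, and for $r=1$ the index is given by (A1). For $r=2$, let $I_+=\{i:\lambda_i>0\}$. Applying (A1) to the principal submatrix on $I_+$ gives $i\in I_+$ with $\sum_{l\in I_+}S_{li}\lambda_l>0$. For $l\in J\setminus I_+$, both $S_{li}$ and $\lambda_l$ are nonpositive. Hence $\mu_i<0<\lambda_i$. The same argument for $-\lambda$ gives an index with $\lambda_i<0<\mu_i$. This proves the claim.

*Double counting.* For $\sigma\in\{+,-,0\}^m$, let $R_\sigma$ be the set of solutions of (3) with $v_i=0$ whenever $\sigma_i\in\{+,0\}$ and $w_i=0$ whenever $\sigma_i\in\{-,0\}$. Since $D$ is nondegenerate, $y$ determines $(v,w)$ on $R_\sigma$. So at most one node minimizes $c^\intercal y$ on $R_\sigma$, and at most one maximizes it.

Return to the node above. Take $\sigma_i=-$ on $\alpha$, $\sigma_i=+$ outside $\alpha\cup J$, and $\sigma_i=0$ on $J_-$. For $i\in J\setminus J_-$, allow $\sigma_i=+$ if $\lambda_i\ge0$ and $\sigma_i=-$ if $\mu_i\ge0$. At least one choice is allowed, and both are allowed on $J_+$.

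By (5), the node minimizes $c^\intercal y$ on each resulting $R_\sigma$. It is thus the minimizer for at least $2^a$ sign vectors with $b$ zeros. Symmetrically, it is the maximizer for at least $2^b$ sign vectors with $a$ zeros.

Suppose $\min(a,b)=i$. Whether $a=b$ or not, the node accounts for at least $2^{i+1}$ of the pairs $(\sigma,\min)$, $(\sigma,\max)$ in which $\sigma$ has $i$ zeros. There are $2\binom mi2^{m-i}$ such pairs, so there are at most $\binom mi2^{m-2i}$ such nodes. Summing over $i\le j$ completes the proof. ∎

The case $r=2$, $k=1$ is different, because of the well-known convexity of the solution map.

**Proposition 7.** $m\le N_2(m,1)\le2m$.

**Proof.** The family $w_i=v_i+y-i$ has $m$ nodes. For the upper bound, (A3) shows that each $v_i(y)$ is convex and nonnegative, so its zero set is a closed interval, possibly empty.

Suppose that $\bar y$ is not an endpoint of any of these $m$ intervals. Near $\bar y$, the support of $v$ is constant, so $v$ and $w$ are affine. Since they are nonnegative, every entry vanishing at $\bar y$ vanishes near $\bar y$. Hence there is no node at $\bar y$. ∎

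### 3.3 Matching constructions

We pass from $\mathcal C_0$ to $\mathcal C_1$ and then to $\mathcal C_2$, spending one parameter at each step.

Fix $\kappa\ge0$ and $j=\lfloor\kappa/2\rfloor$. Let $Y$ be the $\kappa$-dimensional affine space of real polynomials $\pi$ of degree at most $\kappa$ with

$$\pi(1)+\dots+\pi(\kappa+1)=1.$$

For $h\ge\kappa+1$, let $\mathcal G_h$ be the set of $\pi\in Y$ that are nonnegative on $\overline h$ and have $\kappa$ distinct zeros there. Such a polynomial has no other zero, and it is the only element of $Y$ with these zeros.

Gale's evenness construction (Gale (1963)) supplies many of them, after normalization.

- If $\kappa=2j$, multiply $j$ factors $(X-a)(X-a-1)$, for disjoint pairs $\{a,a+1\}\subseteq\overline h$. This gives $|\mathcal G_h|\ge\binom{h-j}{j}$.
- If $\kappa=2j+1$, use in addition the factor $X-1$ with pairs avoiding $1$, or the factor $h-X$ with pairs avoiding $h$. The two kinds have leading coefficients of opposite signs, so $|\mathcal G_h|\ge2\binom{h-1-j}{j}$.

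In both cases,

$$g(h):=2^{h-\kappa}|\mathcal G_h|\ \ge\ \binom{h-1-j}{j}2^{h-2j}.\tag{6}$$

**Lemma 8.** For $m\ge\kappa+1$, the family $w_i=-v_i+\pi(i)$, $i\in\overline m$, with parameter $\pi\in Y$, has at least $g(m)$ simple nodes.

**Proof.** The equations read $|s_i|=\pi(i)$. Choose $\pi\in\mathcal G_m$, with zero set $J$, and choose the signs of the $m-\kappa$ entries $s_i$, $i\notin J$. The active system forces $\pi$ to vanish on $J$. This determines $\pi$, and then $v$ and $w$. ∎

**Lemma 9.** For every $\eta>0$, there is a family with $\kappa+1$ parameters, $D=D^\intercal$ and $\|D-I\|<\eta$, which has at least $\sum_{h=\kappa+1}^{m-1}g(h)$ simple nodes. If $\kappa=0$, it has at least $2^m-1$.

**Proof.** *A triangular family.* With parameters $y=(z,\pi)\in\mathbb R\times Y$ and a small $\varepsilon>0$, define

$$w_1=v_1+z,\qquad w_{i+1}=v_{i+1}+\frac{v_i+w_i-\pi(i)}{\varepsilon}\quad(i<m).\tag{7}$$

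Successive substitution puts (7) in the form $w=D^0v+q+Gy$, where $D^0$ is lower triangular with unit diagonal. For solutions, (7) says

$$s_1=z,\qquad\varepsilon s_{i+1}=|s_i|-\pi(i).$$

Choose $h$ with $\kappa+1\le h\le m-1$, a polynomial $\bar\pi\in\mathcal G_h$ with zero set $J$, and signs $\sigma_i$ for $i\in\overline h\setminus J$. Impose $s_i=0$ on $J\cup\{h+1\}$, and replace $|s_i|$ by $\sigma_is_i$ on $\overline h\setminus J$. The equations $\varepsilon s_{i+1}=|s_i|-\pi(i)$, $i\le h$, become a square linear system in $\pi$ and $(s_i)_{i\in\overline h\setminus J}$.

At $\varepsilon=0$ this is the nonsingular system of Lemma 8. For small $\varepsilon$ it therefore has a unique solution, with $\sigma_is_i>0$ and $\pi\to\bar\pi$ as $\varepsilon\to0$. Put $z=s_1$.

The entries after $s_{h+1}$, if any, follow from the recursion. Since $\bar\pi(h+1)\ne0$, the entry $s_{h+2}=-\pi(h+1)/\varepsilon$ tends to infinity in absolute value, and so do all later ones. For small $\varepsilon$ we thus obtain a simple node, with zeros at $J\cup\{h+1\}$. Note that the first $h+1$ rows of (7), with the active equations of these pairs, already determine $y$.

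Different choices give different sign vectors, and one $\varepsilon$ serves for all of them. If $\kappa=0$, then $\pi=1$ and $g(h)=2^h$. For $\varepsilon<1$, the choice $z=0$ gives one more simple node, for a total of $2^m-1$.

*Symmetrization.* Keep $\varepsilon$ fixed. For $\delta>0$, let

$$D^\delta_{il}=D^0_{il}\quad(i\ge l),\qquad D^\delta_{il}=\delta^{2(l-i)}D^0_{li}\quad(i<l).$$

Since $D^\delta\to D^0$, the nodes found above persist for small $\delta$. Multiply the $i$-th pair by $\delta^i$. The matrix becomes $\widetilde D$, with entries $\delta^{i-l}D^\delta_{il}$. It has unit diagonal, and for $i>l$,

$$\widetilde D_{il}=\widetilde D_{li}=\delta^{i-l}D^0_{il}.$$

So $\widetilde D$ is symmetric and $\widetilde D=I+O(\delta)$. ∎

**Lemma 10.** For every $\eta>0$, there is a family with $\kappa+2$ parameters, whose matrix is a symmetric **M**-matrix with $\|D-I\|<\eta$, and which has at least $\sum_{h=\kappa+1}^{m-1}(m-1-h)g(h)$ simple nodes.

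**Proof.** With the data of the previous proof, add a parameter $z'$:

$$w=D^\delta v+q+Gy+z'(\delta^{-1},\dots,\delta^{-m})^\intercal.\tag{8}$$

Take one of the nodes $(\bar y,\bar v,\bar w)$ constructed for (7), with last zero at $h+1$. Choose any index $e$ with $h+2\le e\le m$, so that $\bar s_e\ne0$. Put $z'=\delta^e\tau$, and multiply the $i$-th pair by $\theta_i=\delta^{\max(i-e,0)}$.

The matrix entries become $\theta_iD^\delta_{il}/\theta_l$. Those above the diagonal are $O(\delta^{l-i})$. Those below the diagonal are unchanged if $i\le e$, and are $O(\delta)$ if $i>e$. The term $(q+Gy)_i$ is multiplied by $\theta_i$, and the coefficient of $\tau$ in row $i$ is $\delta^{\max(e-i,0)}$. As $\delta\to0$, the rescaled family therefore converges to

$$w_i=\begin{cases}(D^0v+q+Gy)_i,&i<e,\\ (D^0v+q+Gy)_e+\tau,&i=e,\\ v_i+\tau,&i>e.\end{cases}\tag{9}$$

This family has the solution

$$y=\bar y,\quad\tau=-\bar s_e,\quad s=(\bar s_1,\dots,\bar s_{e-1},0,\tau,\dots,\tau),$$

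with exactly $\kappa+2$ zeros. Its active system determines first $y$ and the pairs before $e$, then $\tau$, and then the remaining pairs. It is thus a simple node of (9). For small $\delta$, it gives a simple node of (8) with the same sign vector.

There are $m-1-h$ choices of $e$. All the sign vectors obtained are distinct, and one $\delta$ serves for all of them.

It remains to obtain an **M**-matrix. Multiplying the $i$-th pair of (8) by $\delta^i$ gives

$$w=\widetilde Dv+\widetilde q+\widetilde Gy+z'\mathbf 1.$$

Now substitute $z'=z''-\sqrt\delta\,\mathbf 1^\intercal v$. The matrix becomes $\widetilde D-\sqrt\delta\,\mathbf 1\mathbf 1^\intercal$. It is symmetric and tends to $I$. For small $\delta$ its off-diagonal entries are negative, because those of $\widetilde D$ are $O(\delta)$. ∎

### 3.4 The sharp count

**Theorem 11.** Fix $r\in\{0,1,2\}$ and $k\ge r$, and let $j=\lfloor(k-r)/2\rfloor$. As $m\to\infty$,

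$$N_r(m,k)=\bigl(1+O(1/m)\bigr)\binom mj2^{m-2j}.$$

This asymptotic value is attained over a facet of $\mathcal U=[-1,1]^{k+1}$. For $r=0$ one can take $D=-I$. For $r=1,2$ one can take $D$ symmetric with $\|D-I\|<\eta$, for any prescribed $\eta\in(0,\frac12]$.

**Proof.** The upper bound is Proposition 6. For the lower bound, apply Lemma 8, 9 or 10 with $\kappa=k-r$, and then use (4). A symmetric matrix with $\|D-I\|<1$ is positive definite, hence a **P**-matrix.

For $r=0$, the count follows from (6). For large $m$ and $1\le l\le m/2$, (6) also gives

$$g(m-l)\ge2^{-l}\Bigl(1-\frac{c_k\,l}{m}\Bigr)\binom mj2^{m-2j},$$

with $c_k$ depending only on $k$. The cases $r=1$ and $r=2$ now follow from

$$\sum_{l\ge1}2^{-l}=\sum_{l\ge1}(l-1)2^{-l}=1,$$

since $\sum l^22^{-l}$ converges and the tails beyond $m/2$ are exponentially small. ∎

**Corollary 12.** Let $\mathcal U=[-1,1]^{m_u}$, with $m_u\ge r+1$ fixed. The largest size of $\mathcal V$, over $D\in\mathcal C_r$ and all $E$, is

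$$\Theta\bigl(2^m\,m^{\lfloor(m_u-1-r)/2\rfloor}\bigr).$$

If $D$ is an **M**-matrix and $m_u=2$, then $|\mathcal V|\le8m+5$.

**Proof.** A nonzero pair $(u,v)\in\Omega$ with $u$ interior to $\mathcal U$ can be scaled both up and down inside $\Omega$, so it is not extreme. Apart from the origin, only faces of dimension at most $m_u-1$ contribute. Apply Theorem 11 and Proposition 7 to them, noting that a **P**-matrix gives exactly one value over each vertex of $\mathcal U$. ∎

Proposition 2 also covers degenerate matrices. For them, even the base 2 can be exceeded.

**Example 13.** For all large $m$, there is an LCS with one input $u\in[-1,1]$ that satisfies Assumption 1 and has $|\mathcal V|\ge2.1^m$.

Let $\kappa=2j<m$. To $(u,v)$ associate the polynomial $\pi$ of degree at most $\kappa$ with $\pi(i)=v_i$ for $i\le\kappa$ and $\pi(1)+\dots+\pi(\kappa+1)=u$. It depends linearly on $(u,v)$. Define $D$ and $E$ by

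$$w_i=0\quad(i\le\kappa),\qquad w_i=\pi(i)-v_i\quad(i>\kappa).$$

On $\Omega$ we have $0\le v_i\le\pi(i)$ for all $i$. So $\pi(1),\dots,\pi(\kappa+1)$ lie in $[0,1]$, and $\Omega$ is compact.

Take $u=1$ and $\pi\in\mathcal G_m$, and choose $v_i\in\{0,\pi(i)\}$ for each $i>\kappa$. As in Lemma 8, the active constraints determine the point, so it belongs to $\mathcal V$. At least $m-2\kappa$ indices offer two choices, whence

$$|\mathcal V|\ge\binom{m-j}{j}2^{m-4j}.$$

The sums $\Sigma_m$ of these numbers over $0\le j\le m/2$ satisfy $\Sigma_m=2\Sigma_{m-1}+\frac14\Sigma_{m-2}$. They grow like $(1+\sqrt5/2)^m$, and $1+\sqrt5/2>2.11$. For large $m$, the largest term exceeds $2.1^m$ and has $2j<m$.

## 4. APPLICATION TO TIME-OPTIMAL CONTROLS

### 4.1 One control that uses every value

We start with a standard sufficient condition. For $p\in\mathbb R^n$, let

$$\Lambda_t(u,v)=p^\intercal e^{tA}(Bv+Fu).$$

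**Lemma 14.** Suppose that Assumption 1 holds and $0\in\mathcal U$. Let $T>0$. Suppose that $\Lambda_t$ has a unique maximizer $\omega(t)$ on $\mathcal V$ for almost every $t\in[0,T]$, and that $\max_{\mathcal V}\Lambda_T>0$. Let $x_f$ be the state reached from $x_0=0$ at time $T$ by the control $t\mapsto\omega(T-t)$. Then $T^*=T$, and this control is the only optimal one, up to null sets.

**Proof.** A unique maximizer on $\mathcal V$ is also the unique maximizer on $\Omega$. The function $t\mapsto\max_\Omega\Lambda_t$ is continuous and positive near $T$. It is nonnegative because $0\in\Omega$. For an admissible control $\omega'$ on $[0,T']$, with $T'\le T$,

$$p^\intercal x(T')=\int_0^{T'}\Lambda_t(\omega'(T'-t))\,dt\le\int_0^T\max_\Omega\Lambda_t\,dt=p^\intercal x_f.$$

Equality forces $T'=T$ and $\omega'(T-t)=\omega(t)$ almost everywhere. ∎

**Theorem 15.**

1. Suppose that Assumption 1 holds, $0\in\mathcal U$ and $\Omega\ne\{0\}$. There are $A,B,F$ and $x_f$, with $n=2(m_u+m)$, for which the optimal control from $x_0=0$ is unique and takes each value of $\mathcal V$ on an interval. Hence $\mathcal V$ is the smallest subset of $\Omega$ that has the same reachable sets as $\Omega$ for all dynamics.
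2. For the examples of Theorem 11 with $r=1,2$, dimension $n=2(k+2)$ suffices for a unique optimal control that takes every value over $\Phi$. The matrix $A$ can be chosen independently of $m$.

**Proof.** Let $L:\mathbb R^{m_u+m}\to\mathbb R^d$ be linear and injective on $\mathcal V$. Call a point *$L$-exposed* if it is the unique maximizer on $\mathcal V$ of $\xi^\intercal L$ for some $\xi\in\mathbb R^d$. Suppose that some nonzero point is $L$-exposed. We construct an optimal control that takes all $L$-exposed values.

Choose rationally independent numbers $\nu_1,\dots,\nu_d>0$, and consider

$$\dot x_i=-\nu_ix_i'+L_i(u,v),\qquad\dot x_i'=\nu_ix_i\qquad(i\le d).$$

With $p^\intercal x=\sum_ix_i$, we have $\Lambda_t=\sum_i\cos(\nu_it)L_i$. The difference of the values of $\Lambda_t$ at two points of $\mathcal V$ is a nonzero analytic function of $t$. So the maximizer is unique outside a discrete set of times.

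The vectors $\xi$ exposing a given point form an open cone. By (B2), the curve $(\cos\nu_it)_i$ enters each such nonempty cone at arbitrarily large times. Choose $T$ after all of them have been visited, at a time when the maximizer is unique and nonzero. Then $\max_{\mathcal V}\Lambda_T>0$, and Lemma 14 applies.

For (1), take $L$ to be the identity, since every vertex of a polytope is exposed.

For (2), take $L(u,v)=(u,\mathbf 1^\intercal v)$, so that $d=k+2$. This map is injective on $\Omega$ by (A1). Let $(\bar y,\bar v,\bar w)$ be a node. Let $\Delta$ be the diagonal matrix with $\Delta_{ii}=1$ if $\bar v_i>0$, $\Delta_{ii}=0$ if $\bar w_i>0$, and $\Delta_{ii}=\frac12$ otherwise. Since $\|D-I\|<\frac12$, the Neumann series shows that the solution of

$$\bigl(I+(D-I)\Delta\bigr)\zeta=\mathbf 1$$

satisfies $\|\zeta-\mathbf 1\|_\infty<1$, so $\zeta>0$. Put $\lambda=\Delta\zeta$ and $\mu=(I-\Delta)\zeta$. Then $\mu+D\lambda=\mathbf 1$. As $D$ is symmetric,

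$$\psi(u,v):=\mathbf 1^\intercal v+\lambda^\intercal Eu=\mu^\intercal v+\lambda^\intercal w\ge0\quad\text{on }\Omega.\tag{10}$$

Moreover, $\mu_i>0$ exactly when $\bar v_i=0$, and $\lambda_i>0$ exactly when $\bar w_i=0$. Thus $u_0-\psi\le1$ on $\Omega$, with equality only at the solution of the node's active system. Since $u_0-\psi$ has the form $\xi^\intercal L$, the node is $L$-exposed. ∎

### 4.2 Switchings of a double integrator

The preceding construction uses oscillators and may need a long horizon. Neither is needed to obtain exponentially many switchings.

**Theorem 16.** Let $A=\begin{pmatrix}0&1\\0&0\end{pmatrix}$ and $m\ge1$. In each of the following settings, there is a problem (1)(2) with $T^*=2$ whose unique optimal control is piecewise constant and has at least $2^m$ switchings:

1. $\mathcal U=[-1,1]^2$, and $D$ is symmetric positive definite of order $m$;
2. $\mathcal U=[-1,1]^3$, and $D$ is a symmetric **M**-matrix of order $m+1$.

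**Proof.** (1) Use Lemma 9 with $\kappa=0$ and $\eta=1/(m+3)$, followed by (4). Let $\mathcal V'=\mathcal V\cap\{u_0=1\}$. This set contains $2^m-1$ nodes and the two points with $y=\pm1$.

Each of these $2^m+1$ points is the unique maximizer on $\mathcal V'$ of $\xi y-\mathbf 1^\intercal v$ for some real $\xi$. For the nodes this follows from (10), and for the two endpoints it holds when $|\xi|$ is large. Choose $M$ so that all these numbers $\xi$ lie in $(-M,M)$. Consider

$$\dot x_1=x_2+Ku_0-y-\tfrac1M\mathbf 1^\intercal v,\qquad\dot x_2=y.\tag{11}$$

For $p=(1,0)^\intercal$,

$$\Lambda_t=Ku_0+(t-1)y-\tfrac1M\mathbf 1^\intercal v.$$

Take $K$ large. Since $\mathcal V$ is finite, for every $t\in[0,2]$ the maximum of $\Lambda_t$ on $\mathcal V$ is positive and is attained only in $\mathcal V'$. Distinct points of $\mathcal V'$ have distinct $y$, so ties occur at finitely many times. Each of the $2^m+1$ points is the maximizer on an interval. Lemma 14 with $T=2$ gives the claim.

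(2) Keep $D$ and $E$ from part (1). Add an input $u'\in[-1,1]$ and one complementarity pair $(v',w')$, and use

$$w=(D-\eta\mathbf 1\mathbf 1^\intercal)v-\eta v'\mathbf 1+Eu+Ru'\mathbf 1,$$
$$w'=v'-\eta\mathbf 1^\intercal v+Ru',$$

where $R>\eta\max_\Omega\mathbf 1^\intercal v$. The new matrix is symmetric and has negative off-diagonal entries. Its distance from the identity is at most $(m+2)\eta<1$, so it is an **M**-matrix.

The admissible points with $v'=w'=0$ are exactly those with $(u,v)\in\Omega$ and $Ru'=\eta\mathbf 1^\intercal v$. Therefore the new bang-bang values that maximize $u_0-v'-w'$ form a copy of $\mathcal V'$. Replace $Ku_0$ by $K(u_0-v'-w')$ in (11), and repeat the argument of part (1). ∎

## 5. CONCLUSION

When the complementarity conditions do not involve the state and the inputs lie in a polytope, a finite bang-bang set exists as soon as $\Omega$ is compact. Its size, however, can be exponential in $m$ for a fixed number of inputs, even for symmetric **M**-matrices close to the identity. Theorem 11 gives the sharp asymptotic count on each face for three matrix classes, and Section 4 shows that the values counted cannot be dispensed with.

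The examples near the identity use entries of $E$ on very different scales, so they are worst cases and say nothing about typical data. Two questions are left open: the exact exponential rate for degenerate matrices, and whether the factor $m^j$ of Theorem 11 can also appear in the number of switchings of a double integrator.

## Appendix A. MATRIX CLASSES

A square matrix is *nondegenerate* if its principal minors are nonzero, and a **P**-matrix if they are positive. In this paper, an **M**-matrix is a **P**-matrix with nonpositive off-diagonal entries, also called a **K**-matrix. Its inverse is nonnegative. The following facts are standard; see Cottle et al. (2009).

**(A1)** If $D$ is a **P**-matrix, then every $\lambda\ne0$ has an index $i$ with $\lambda_i(D\lambda)_i>0$. Moreover, $0\le v\perp Dv+q\ge0$ has exactly one solution for every $q$.

**(A2)** Each class $\mathcal C_r$ is closed under transposition, principal submatrices, and Schur complements of principal submatrices. Indeed, the principal minors of a Schur complement are ratios of principal minors. For an **M**-matrix, the subtracted term $D_{\beta\alpha}D_{\alpha\alpha}^{-1}D_{\alpha\beta}$ is also nonnegative.

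**(A3)** If $D$ is an **M**-matrix, the solution in (A1) is the componentwise least element of $\{v\ge0:Dv+q\ge0\}$. These constraints are convex in $(v,q)$, so each component of the solution is a convex function of $q$.

## Appendix B. TWO CLASSICAL THEOREMS

**(B1)** (Trélat, 2005, Corollary 2.1.2; recalled in Vieira et al., 2019, Proposition 6.) For a linear control system and a compact set $S$ of control values, $\mathrm{Acc}_S(x_0,t)=\mathrm{Acc}_{\mathrm{conv}\,S}(x_0,t)$.

**(B2)** (Kronecker.) If $\nu_1,\dots,\nu_d$ are linearly independent over $\mathbb Q$, then for every $t_0$ the set $\{(\nu_1t,\dots,\nu_dt):t\ge t_0\}$ is dense in $(\mathbb R/2\pi\mathbb Z)^d$.
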